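# The Exact Complexity of Proximal Splitting: Optimal Algorithms for Every Order of Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal splitting algorithms minimize a sum of convex terms by calling them separately, in some order. We determine exactly how accurate a deterministic algorithm can be after a prescribed sequence of parallel or sequential calls. The objective is a proximable function plus any number of terms, each of which is smooth, quadratic, or a Lipschitz function composed with a linear operator. The minimax error is the value of an explicit convex program, whose size is linear in the number of calls, and every feasible point of this program yields a splitting algorithm. We then let the algorithm choose the order adaptively. For $M$ composite terms with equal constants and $n$ calls, the normalized minimax error is $M\sqrt{(M^2+2)/12}\,/(n+O(M))$. It is achieved by a new cyclic algorithm, which extends the Chambolle–Pock and Generalized Chambolle–Pock algorithms with relaxation parameter $2$.

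## 1 Introduction

Large convex problems in imaging, statistics and learning are usually sums of terms that are easy to handle one at a time. A standard template is
$$
\operatorname*{minimize}_{x\in\mathcal X}\ f(x)+\sum_m g_m(L_mx)+h(x), \tag{1.1}
$$
where $f$ and the $g_m$ have simple proximity operators, the $L_m$ are linear, and $h$ is smooth and often quadratic. Condat, Kitahara, Contreras and Hirabayashi [4] derive the main splitting algorithms for (1.1) from a common principle.

These algorithms differ in the *order* in which they call the terms. The Condat–Vũ algorithm calls the smooth and composite terms simultaneously, whereas the Loris–Verhoeven and PD3O algorithms call them in turn. Likewise, two composite terms can be treated simultaneously in a product space, or in turn by the Generalized Chambolle–Pock algorithm. The latter option is expected to be faster in [4, section 9], and overrelaxation is recommended throughout that survey, with experimental support. This raises three questions. What accuracy is possible for a given order of calls? Which algorithm achieves it? Which order is best?

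Complexity bounds up to constant factors cannot settle these questions. Such bounds are known for primal-dual problems [3, 14], for separate budgets of gradient and operator calls [11], and for finite sums [17]; see [5] for recent work on acceleration. The effect of overrelaxation on the ergodic bound of the Chambolle–Pock algorithm [1] was quantified in [2]. Exact minimax errors are known for linear equations [12], for smooth minimization [6, 8, 10], and for one smooth plus one proximable function [9, 16]. We know of no exact result that combines smooth and composite terms, or that accounts for the order of the calls.

We prove the following.

* For every order of calls, the minimax error for (1.1) is the value of an explicit convex program (Theorem 2.1). Several smooth or quadratic terms are allowed.
* For composite terms with equal constants, a new cyclic algorithm is asymptotically optimal, constant included, among all deterministic algorithms, even those that choose the order adaptively (Theorems 5.1 and 5.2).
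* When composite terms are called in parallel, the averaged Chambolle–Pock algorithm with relaxation parameter $2$ is exactly optimal (Theorem 6.1). With equal constants, calling the $M$ terms in turn asymptotically divides the error by $\sqrt{3M^2/(M^2+2)}$. For $M=2$, this confirms the expectation of [4] in the worst-case sense, with the factor $\sqrt2$.

Section 2 introduces the model and states the main theorem. Its upper bound is proved in section 3 and its lower bound in section 4. Section 5 treats the cyclic algorithm and adaptive orders, and section 6 treats parallel calls and unequal budgets.

## 2 Calls, Schedules and Plans

### 2.1 Notions of oracle complexity

All spaces are real Hilbert spaces. We write the problem as
$$
\operatorname*{minimize}_{x\in\mathcal X}\ \Psi(x)=f(x)+\sum_{m=1}^M\varphi_m(x), \tag{2.1}
$$
where $f$ is convex, proper and lower semicontinuous. We suppose that $\Psi$ has a minimizer of norm at most $R$. Each term has one of three types, with known positive constants. We drop the index $m$ when discussing a single term.

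* **Type L:** $\varphi=g\circ L$, where $L:\mathcal X\to\mathcal U$ is linear, $\|L\|\le\ell$, and $g$ is convex and $G$-Lipschitz.
* **Type S:** $\varphi=h$ is convex with $\beta$-Lipschitz gradient.
* **Type Q:** as type S, with $h$ quadratic.

A **call** to a term of type S or Q returns $h(p)$ and $\nabla h(p)$ at a query point $p$. A call to a term of type L returns $Lp$, gives unrestricted access to $g$ from then on, and finally returns $L^*u$ for one vector $u$ chosen by the algorithm. Evaluations of $f$ and of $\mathrm{prox}_{\gamma f}$ are free: their number is arbitrary, provided that it is bounded in advance.

A **schedule** is a sequence $(S_1,\dots,S_n)$ of nonempty sets whose union is $\{1,\dots,M\}$. In round $i$, the algorithm chooses a query point for each term in $S_i$ and then calls these terms. Finally, it outputs a point $\bar x$. All its choices may be arbitrary deterministic functions of the information received.

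The **minimax error** of the schedule is the infimum, over these algorithms, of the supremum of $\Psi(\bar x)-\min\Psi$ over the problems (2.1). In this definition the spaces are infinite-dimensional. Our upper bounds hold in every dimension, and our lower bounds in every sufficiently large one.

We use the minimax theorem [15] in the following form. Let a real function on the product of two convex sets be convex and lower semicontinuous in one variable, and concave and upper semicontinuous in the other. If one of the sets is compact, the infimum and the supremum commute.

### 2.2 The convex program

We call the indices $0,\dots,n+1$ **sites**. For a term called in rounds $i_1<\dots<i_N$, these $N$ indices are its **call sites**. We set $i_0=0$, $i_{N+1}=n+1$, and define its **blocks**
$$I_k=\{i_{k-1},\dots,i_k\},\qquad k=1,\dots,N+1.$$

A **plan** consists of

* weights $1=w_0\ge w_1\ge\dots\ge w_{n+1}=0$, common to all terms;
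* centers $1=z_1\ge\dots\ge z_{N+1}\ge z_{N+2}=0$ for each term;
* a number $\nu>0$ for each term of type L.

At the call site $i=i_k$, put $(z,z')=(z_k,z_{k+1})$. Any other site lies in a single block $I_k$, and there we put $z=z'=z_k$. Define
$$
\Gamma(w,z,z';P,F)=2(z-w)P+2(w-z')F-(1-z^2)P^2-(1-z'^2)F^2+2z'(1-z)PF \tag{2.2}
$$
and
$$
q(w,z)=\sup_{F\in\mathbb R}\Gamma(w,z,z;0,F)=\frac{(w-z)^2}{1-z^2},\qquad
\Gamma^*(w,z,z')=\sup_{P,F\in\mathbb R}\Gamma(w,z,z';P,F).
$$
Thus $q(1,1)=0$, and $q(w,1)=+\infty$ for $w<1$. For $z'\le z<1$, the function $\Gamma$ is strictly concave in $(P,F)$, and
$$
\Gamma^*=\frac{(1-z'^2)(z-w)^2+2z'(1-z)(z-w)(w-z')+(1-z^2)(w-z')^2}{(1-z)(1+z-2z'^2)}.
$$
The **cost** of the term at site $i$ is
$$
c_i=\begin{cases}
(\ell^2/\nu)\max\{(w_i-z)^2,(w_i-z')^2\}&\text{for type L},\\
\beta\max\{q(w_i,z),q(w_i,z')\}&\text{for type Q},\\
\beta\,\Gamma^*(w_i,z,z')&\text{for type S, at a call site},\\
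\beta\,q(w_i,z)&\text{for type S, elsewhere}.
\end{cases}
$$
The **value** of the plan is
$$
V=\frac{R^2}{2}\max_i\sum_{m=1}^Mc_{m,i}+\frac12\sum_{m=1}^M\nu_mG_m^2, \tag{2.3}
$$
where, here and below, $\nu G^2$ means $0$ for types S and Q.

As a function of $(w,z,z')$, $\Gamma$ is affine plus $(zP-z'F)^2$. Hence the costs and $V$ are convex and lower semicontinuous functions of the plan. Plans of finite value exist: take $w_n=1$ and, for each term, $z_N=1$ and $z_{N+1}=1/2$.

**Theorem 2.1** (exact complexity of (2.1)). *For every schedule, the minimax error equals the infimum of $V$ over all plans.*

For example, take one term of type S and one call. The two nonzero costs are $\beta(1-z_2)/(1+z_2)$ and $\beta z_2^2/(1-z_2^2)$. The choice $z_2=1/2$ gives $\beta R^2/6$, in agreement with [9].

We will use the following **clipping** operation for types L and Q. Given the weights and any centers in $[0,1]$ with $z_1=1$, ordered or not, replace $z_k$ by its projection onto $[w_{i_k},w_{i_{k-1}}]$. No cost increases, because $(w-z)^2$ and $q(w,z)$ are nonnegative, convex in $z$, and zero at $z=w$. The new centers satisfy
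$$
z_k\ge w_{i_k}\ge z_{k+1}. \tag{2.4}
$$

## 3 An Optimal Splitting Algorithm

Fix a plan of finite value, clipped for types L and Q. Set $a_i=w_i-w_{i+1}$ and, for each term, $\alpha_k=z_k-z_{k+1}$. Each of these sequences is nonnegative with sum $1$.

The algorithm computes points $y_0,\dots,y_n$ and outputs $\bar x=\sum_ia_iy_i$. To compare $\bar x$ with a point $x$, put $y_{-1}=0$, $y_{n+1}=x$ and $d_i=y_i-y_{i-1}$. Then
$$
x=\sum_{i=0}^{n+1}d_i,\qquad \bar x=\sum_{i=0}^{n+1}w_id_i. \tag{3.1}
$$
For vectors $\delta_i$ in a Euclidean space, we write
$$\|d\|_\delta^2=\Big\|\sum_i\delta_i\otimes d_i\Big\|^2=\sum_{i,j}\langle\delta_i,\delta_j\rangle\langle d_i,d_j\rangle.$$

We will bound the error so that, apart from squared norms, everything that multiplies $d_{j+1}$ can be cancelled by the choice of $y_j$. The next lemma does this term by term.

**Lemma 3.1** (estimate for one term). *For each term, there are vectors $\delta_i$ with $\|\delta_i\|^2=c_i$, determined by the plan, and a rule for making the calls, with the following properties for arbitrary $d_0,\dots,d_{n+1}$. The query point in round $j$ depends only on $d_0,\dots,d_{j-1}$. A vector $C_{j+1}$ is available after round $j$, with $C_1=0$. With the notation (3.1),*
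$$
\varphi(\bar x)-\varphi(x)+\sum_{j=1}^{n+1}\langle C_j,d_j\rangle\le\tfrac12\|d\|_\delta^2+\tfrac12\nu G^2. \tag{3.2}
$$

The rules are given in sections 3.1 and 3.2. Let $\kappa>\max_i\sum_mc_{m,i}$, and set
$$K_{ij}=\kappa-\sum_m\langle\delta_{m,i},\delta_{m,j}\rangle.$$
These numbers are positive by the Cauchy–Schwarz inequality. A proximity operator with stepsize $0$ is understood as the identity.

**Planned splitting iteration for (2.1):** for $j=0,\dots,n$,
$$
\left\lfloor
\begin{array}{l}
\text{if }j\ge1,\text{ make the calls of round }j\text{ as in Lemma 3.1}\\
D_j=\sum_mC_{m,j+1}+\sum_{i<j}(s_i+K_{i,j+1}d_i)\\
y_j=\mathrm{prox}_{(a_j/K_{j,j+1})f}\big(y_{j-1}-D_j/K_{j,j+1}\big)\\
d_j=y_j-y_{j-1},\qquad s_j=-D_j-K_{j,j+1}d_j.
\end{array}\right. \tag{3.3}
$$

**Theorem 3.2** (planned splitting algorithm (3.3)). *For every $x\in\operatorname{dom}f$,*
$$
\Psi(\bar x)-\Psi(x)\le\tfrac\kappa2\|x\|^2+\tfrac12\sum_m\nu_mG_m^2.
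$$

*Proof.* We have $s_i\in a_i\partial f(y_i)$ if $a_i>0$, and $s_i=0$ otherwise. Hence
$$\sum_i\langle s_i,x-y_i\rangle\le f(x)-f(\bar x).$$
The iteration gives $\sum_{i\le j}(s_i+K_{i,j+1}d_i)+\sum_mC_{m,j+1}=0$. Taking the inner product with $d_{j+1}$ and summing over $j$, we obtain
$$
f(\bar x)-f(x)\le\sum_{i<j}K_{ij}\langle d_i,d_j\rangle+\sum_{m,j}\langle C_{m,j},d_j\rangle.
$$
Add (3.2) for every term, and use
$$
\sum_{i<j}K_{ij}\langle d_i,d_j\rangle+\tfrac12\sum_m\|d\|_{\delta_m}^2=\tfrac\kappa2\|x\|^2-\tfrac12\sum_iK_{ii}\|d_i\|^2.\qquad\square
$$

Taking for $x$ a minimizer of norm at most $R$, and letting $\kappa$ decrease, gives the upper bound in Theorem 2.1. It remains to prove Lemma 3.1.

### 3.1 Composite and quadratic terms

As in [4, section 6], we regard a quadratic as a composite function. Up to a constant, $h=\frac12\|L\cdot\|^2+\langle b,\cdot\rangle$, with $\|L\|\le\ell=\sqrt\beta$. This factorization is used only in the analysis. Put $r_k=\sqrt\nu$ for type L and $r_k=\sqrt{1-z_k^2}$ for type Q. Put also $I_{N+2}=\{n+1\}$.

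We first construct vectors $\delta_i$ and $\varepsilon_1,\dots,\varepsilon_{N+2}$ in $\mathbb R^2$ such that
$$
\|\delta_i\|^2=c_i,\quad \|\varepsilon_k\|=r_k,\quad \langle\varepsilon_k,\varepsilon_{k+1}\rangle\le0,\quad
\langle\delta_i,\varepsilon_k\rangle=\ell(w_i-z_k)\ \text{ for }i\in I_k. \tag{3.4}
$$
For $i\in I_k$, let $\theta_{ik}=\ell(w_i-z_k)/r_k$. If $r_k=0$, the numerator vanishes because the costs are finite, and we set $\theta_{ik}=0$.

We take $\varepsilon_k=r_k\omega_k$, with unit vectors $\omega_k$ chosen successively. At the call site $i=i_k$, (2.4) gives $\theta_{ik}\le0\le\theta_{i,k+1}$. Write $\{k,k+1\}=\{l,l'\}$ with $|\theta_{il}|\ge|\theta_{il'}|$, and choose
$$\langle\omega_k,\omega_{k+1}\rangle=\theta_{il'}/\theta_{il}\in[-1,0],\qquad \delta_i=\theta_{il}\omega_l,$$
with $0/0=0$. At the other sites of $I_k$, $k\le N+1$, put $\delta_i=\theta_{ik}\omega_k$. Finally, take $\omega_{N+2}\perp\omega_{N+1}$. This gives (3.4).

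Let $u_0=0$, and let $u_1,\dots,u_{N+1}$ and $u_{N+2}=u$ be dual vectors, specified below. Put $d'_k=u_k-u_{k-1}$ and $\bar u=\sum_k\alpha_ku_k=\sum_kz_kd'_k$. The numbers
$$B_{ik}=w_i-z_k-\langle\delta_i,\varepsilon_k\rangle/\ell$$
vanish for $i\in I_k$. Define
$$
C_i=-\sum_{k:\,i_k<i}B_{ik}L^*d'_k,\qquad p_k=\sum_{i<i_k}B_{i,k+1}d_i\quad(1\le k\le N+1).
$$
We have $\langle L\bar x,u\rangle-\langle Lx,\bar u\rangle=\sum_{i,k}(w_i-z_k)\langle Ld_i,d'_k\rangle$. Since $\|L\|\le\ell$, the Cauchy–Schwarz inequality in $\mathbb R^2\otimes\mathcal U$ bounds the part with coefficients $\langle\delta_i,\varepsilon_k\rangle/\ell$. Therefore
$$
\langle L\bar x,u\rangle-\langle Lx,\bar u\rangle+\sum_i\langle C_i,d_i\rangle
\le\tfrac12\|d\|_\delta^2+\tfrac12\|d'\|_\varepsilon^2+\sum_{k=1}^{N+1}\langle Lp_k,d'_{k+1}\rangle. \tag{3.5}
$$

*Type L.* For $k=1,\dots,N+1$, define $u_k$ by
$$
\sum_{l\le k}\Big(s'_l+\big(\nu-\langle\varepsilon_l,\varepsilon_{k+1}\rangle\big)d'_l\Big)=Lp_k,\qquad s'_k\in\alpha_k\partial g^*(u_k), \tag{3.6}
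$$
with $s'_k=0$ if $\alpha_k=0$. The coefficient of $u_k$ is positive, so this is one proximal step on $g^*$. The $k$th call computes $Lp_k$, then $u_k$, then $L^*u_k$. The vector $u_{N+1}$ appears only in the proof.

Take the inner product of (3.6) with $d'_{k+1}$ and sum over $k$. By convexity of $g^*$,
$$
\sum_k\langle Lp_k,d'_{k+1}\rangle\le g^*(u)-g^*(\bar u)+\tfrac\nu2\|u\|^2-\tfrac12\|d'\|_\varepsilon^2.
$$
Choose $u\in\partial g(L\bar x)$. Then $\|u\|\le G$ and $\langle L\bar x,u\rangle-g^*(u)=g(L\bar x)$, whereas $\langle Lx,\bar u\rangle-g^*(\bar u)\le g(Lx)$. So (3.5) gives (3.2).

*Type Q.* Replace (3.6) by
$$
\sum_{l\le k}\big(1-z_lz_{k+1}-\langle\varepsilon_l,\varepsilon_{k+1}\rangle\big)d'_l=Lp_k. \tag{3.7}
$$
The coefficient of $d'_k$ is positive unless $z_{k+1}=1$. In that case both sides vanish identically, and we take $d'_k=0$. Since $1-z_k^2-\|\varepsilon_k\|^2=0$,
$$
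\sum_k\langle Lp_k,d'_{k+1}\rangle=\tfrac12\|u\|^2-\tfrac12\|\bar u\|^2-\tfrac12\|d'\|_\varepsilon^2.
$$
With $u=L\bar x$, (3.5) gives (3.2) for $\frac12\|L\cdot\|^2$. The linear part of $h$ is accounted for by adding $(1-w_i)b$ to $C_i$. This addition vanishes for $i\le i_1$, since finite costs force $w_i=1$ there.

Finally, one gradient per call suffices. By (3.7), $u_k=L\tilde p_k$, where $\tilde p_k$ is a known linear combination of the $d_i$ with $i<i_k$. We query $\tilde p_k$. For $k\ge2$, we have $L^*d'_k=\nabla h(\tilde p_k)-\nabla h(\tilde p_{k-1})$. Since $\varepsilon_1=0$, the remaining part of $C_i$ is $(1-w_i)(L^*u_1+b)=(1-w_i)\nabla h(\tilde p_1)$.

### 3.2 Smooth terms

We use the combination of inequalities that underlies the optimized gradient method [8, 10]. Let $A_k=1-z_{k+1}$, and let $v_k=\nabla h(p_k)$ for points $p_1,\dots,p_{N+1}$. Sum the inequalities
$$
h(p_k)-h(y)\le\langle v_k,p_k-y\rangle-\tfrac1{2\beta}\|v_k-\nabla h(y)\|^2,
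$$
with weight $A_{k-1}$ for $y=p_{k-1}$ and weight $\alpha_k$ for $y=x$. Replacing $\nabla h(x)$ by the mean $\sum_l\alpha_lv_l$ can only increase the right-hand side. Thus
$$
h(p_{N+1})-h(x)\le\sum_k\langle v_k,A_kp_k-A_{k-1}p_{k-1}-\alpha_kx\rangle-\frac1{2\beta}\sum_{k,l}\Lambda_{kl}\langle v_k,v_l\rangle. \tag{3.8}
$$
Here $\Lambda$ is the positive semidefinite matrix, with zero row sums, defined by
$$
\pi^\top\Lambda\pi=\sum_{k=1}^NA_k(\pi_{k+1}-\pi_k)^2+\sum_{k=1}^{N+1}\alpha_k\Big(\pi_k-\sum_l\alpha_l\pi_l\Big)^2.
$$

Relative to a site $i$, we say that an index $k\le N+1$ is *past* if $i_k<i$, *present* if $i_k=i$ and $k\le N$, and *future* otherwise. The $\alpha_k$ sum to $1-z$ over the past and to $z'$ over the future.

Let $(P_i,F_i)$ attain the supremum that defines $c_i$, with $P_i=0$ away from the call sites. It exists because a concave quadratic function that is bounded above attains its supremum. Let $\pi^i\in\mathbb R^{N+1}$ have entries $P_i$, $0$ and $F_i$ on the past, present and future indices, respectively. Substitution gives
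$$
(\pi^i)^\top\Lambda\pi^i=(1-z^2)P_i^2+(1-z'^2)F_i^2-2z'(1-z)P_iF_i.
$$
By optimality of $(P_i,F_i)$, this equals $c_i/\beta$, and the entries of $\Lambda\pi^i$ sum to $w_i-z'$ over the future. At a call site, they also sum to $z-w_i$ over the past, so the present entry is $z'-z$. Hence the numbers $B_{ik}=\alpha_k+(\Lambda\pi^i)_k$ satisfy
$$
B_{ik}=0\ \text{ if $k$ is present},\qquad \sum_{k\text{ future}}B_{ik}=w_i. \tag{3.9}
$$

Put $\delta_i=\sqrt\beta\,\Lambda^{1/2}\pi^i$. Completing the square in (3.8) gives
$$
h(p_{N+1})-h(x)\le\sum_k\Big\langle v_k,\,A_kp_k-A_{k-1}p_{k-1}-\sum_iB_{ik}d_i\Big\rangle+\tfrac12\|d\|_\delta^2.
$$
We therefore define
$$
A_kp_k=A_{k-1}p_{k-1}+\sum_{i:\ k\text{ future}}B_{ik}d_i,\qquad C_i=\sum_{k\text{ past}}B_{ik}v_k.
$$
If $A_k=0$, then $A_{k-1}$, $\alpha_k$ and the $k$th row of $\Lambda$ vanish, and we take $p_k=0$. For $k\le N$, the query point $p_k$ involves only the $d_i$ with $i<i_k$. By (3.9), $p_{N+1}=\bar x$ and (3.2) holds. This completes the proof of Lemma 3.1. $\square$

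## 4 The Hardest Problems

We now turn the Lagrange multipliers of the convex program into hard problems. Fix positive numbers $\xi_1,\dots,\xi_{n+1}$ with sum $R^2$, and let $x^\circ=(\sqrt{\xi_i})_i\in\mathbb R^{n+1}$. Products and quotients of vectors are taken entrywise. Let $W$ be the compact convex set of weights $w$.

### 4.1 Chains

A term defined on $\mathbb R^{n+1}$ is a **chain** if it has the following property.

* For types S and Q: for every $k\le N$, if $y$ vanishes on the sites $i\ge i_k$, then $\nabla h(y)$ vanishes on the sites $i>i_k$.
* For type L: $Ly=(L^1y,\dots,L^{N+1}y)$, where $L^ky$ depends only on the coordinates in $I_k$, and $g=G\|\cdot-b\|$ with $b=(b^1,0,\dots,0)$.

The next lemma is the resisting oracle argument of [13], adapted to schedules.

**Lemma 4.1** (resisting oracle). *Let $\varphi_1,\dots,\varphi_M$ be chains. For every algorithm, there is a problem (2.1) on which its error is at least*
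$$\min_{w\in W}\sum_m\big(\varphi_m(wx^\circ)-\varphi_m(x^\circ)\big).$$

*Proof.* We choose orthonormal vectors $e_1,\dots,e_{n+1}$ of $\mathcal X$ during the run, and evaluate the terms on the coordinates $\langle\cdot,e_i\rangle$. We take for $f$ the indicator function of the simplex
$$
\Delta=\Big\{\sum_iw_ix_i^\circ e_i:\ 1\ge w_1\ge\dots\ge w_{n+1}\ge0\Big\}.
$$
Then $\Psi$ has a minimizer, and it has norm at most $R$.

Choose $e_i$ once the query points of round $i$ are fixed, orthogonal to all the points of $\mathcal X$ queried so far, including the arguments of $f$ and of its proximity operator. Choose $e_{n+1}$ last, orthogonal to all queries and to the output. For type L, embed the $k$th component of the dual space at the $k$th call, orthogonally to the earlier components and dual queries. Embed the last component in the same way at the end.

No answer depends on a vector that has not been chosen yet. For types S and Q, this is the chain property. For type L, both answers of the $k$th call involve only $L^1,\dots,L^k$, hence only the sites up to $i_k$. For $f$, deleting the coordinates after site $i$ maps $\Delta$ into itself. So a point orthogonal to $e_{i+1},\dots,e_{n+1}$ has its projection onto $\Delta$ in the span of $e_1,\dots,e_i$.

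The output either lies outside $\Delta$, and has infinite error, or has coordinates $wx^\circ$ with $w\in W$. The point with coordinates $x^\circ$ belongs to $\Delta$, which gives the bound. $\square$

### 4.2 Three families of chains

**Lemma 4.2** (hard terms). *For each term, there are a convex set $\Theta$, chains $(\varphi_\theta)_{\theta\in\Theta}$ with the prescribed type and constants, and a continuous function $\Phi(\theta,w)$, concave in $\theta$ and convex in $w$, such that for every $w\in W$,*
$$
\varphi_\theta(wx^\circ)-\varphi_\theta(x^\circ)\ge\Phi(\theta,w),\qquad
\sup_\theta\Phi(\theta,w)\ge\inf_{z,\nu}\frac12\Big(\sum_i\xi_ic_i+\nu G^2\Big).
$$

*Proof for type L.* The parameter $\theta$ is a family $\mu_{ki}\ge0$, for $i\in I_k\setminus\{0\}$, with $\sum_k\mu_{ki}=\xi_i$. Put $T_ky=(\sqrt{\mu_{ki}}\,y_i/x_i^\circ)_i$, so that $\sum_k\|T_ky\|^2=\|y\|^2$. Let $\Pi_k$ be the projection onto $(T_kx^\circ)^\perp$, and set
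$$
Ly=\ell\,(T_1y,\Pi_2T_2y,\dots,\Pi_{N+1}T_{N+1}y),\qquad g=G\|\cdot-Lx^\circ\|. \tag{4.1}
$$
This is a chain with $\|L\|\le\ell$ and $\varphi_\theta(x^\circ)=0$. Take
$$
\Phi(\theta,w)=\varphi_\theta(wx^\circ)=\ell G\Big(\min_z\sum_{k,i}\mu_{ki}(w_i-z_k)^2\Big)^{1/2},
$$
where $z_1=1$ and the other centers range over $[0,1]$. This function is concave in $\mu$. It is convex in $w$, as the norm of an affine function.

By the minimax theorem, maximizing over $\mu$ turns the quantity under the root into
$$Y=\min_z\sum_i\xi_i\max_{k:\,i\in I_k}(w_i-z_k)^2.$$
By clipping, the centers can be taken ordered. Finally, $\ell G\sqrt Y=\inf_\nu\frac12(\ell^2Y/\nu+\nu G^2)$.

*Proof for type Q.* The parameter consists of $\mu$ as above, a number $\lambda\ge0$, and symmetric matrices $Q_k$, $k\ge2$, supported on $I_k\times I_k$, with $0\preceq Q_k\preceq\operatorname{diag}(\mu_k)$. Set
$$
h_\theta(y)=\frac\beta2\sum_{k\ge2}\Big\langle\frac y{x^\circ},Q_k\frac y{x^\circ}\Big\rangle-\lambda\frac{y_{i_1}}{x^\circ_{i_1}}.
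$$
This is a chain whose Hessian lies between $0$ and $\beta\,\mathrm{Id}$. The function $\Phi=h_\theta(wx^\circ)-h_\theta(x^\circ)$ is linear in $\theta$ and convex in $w$. Its supremum over $\lambda$ is infinite unless $w_{i_1}=1$. We can therefore suppose that $w=1$ on $I_1$.

Fix $\mu$ and $k\ge2$. Put $v=T_k(wx^\circ)$, $e=T_kx^\circ$, and
$$
Y_k=\inf_{0\le z<1}\sum_i\mu_{ki}q(w_i,z)=\inf_{0\le z<1}\frac{\|v-ze\|^2}{1-z^2}.
$$
Since $\langle v,e\rangle\ge0$, we have $\|v-ze\|^2\ge Y_k(1-z^2)$ for every real $z$. Taking the discriminant gives
$$(\|v\|^2-Y_k)(\|e\|^2+Y_k)\ge\langle v,e\rangle^2.$$
The nonzero eigenvalues of $vv^\top-ee^\top$ are the nonzero roots $t$ of $(\|v\|^2-t)(\|e\|^2+t)=\langle v,e\rangle^2$. So if $Y_k>0$, some unit vector $\omega$ satisfies $\langle\omega,v\rangle^2-\langle\omega,e\rangle^2\ge Y_k$.

Choose $Q_k=(\sqrt{\mu_k}\,\omega)(\sqrt{\mu_k}\,\omega)^\top$, or $Q_k=0$ if $Y_k=0$. Then $\Phi\ge\frac\beta2\sum_kY_k$. We conclude by maximizing over $\mu$ and clipping, as for type L.

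*Proof for type S.* We use a smoothed maximum of affine functions, as in [6, 7, 9]. The parameter is a family $(P_i,F_i)$, with $P_i,F_i\ge0$ at the call sites, and $P_i=0$, $F_i\in\mathbb R$ elsewhere. For $k\le N+1$, let the $i$th entry of $v_k\in\mathbb R^{n+1}$ be
$$0,\qquad -P_ix_i^\circ,\qquad\text{or}\qquad (F_i-P_i)x_i^\circ,$$
according as $k$ is past, present or future relative to $i$. Put $b_k=\sum_{l<k}\xi_{i_l}P_{i_l}F_{i_l}$. For $\alpha$ in the unit simplex of $\mathbb R^{N+1}$, put $v(\alpha)=\sum_k\alpha_kv_k$ and
$$
H(\alpha,y)=\langle v(\alpha),y\rangle-\tfrac12\|v(\alpha)\|^2-\sum_k\alpha_kb_k,\qquad h_\theta(y)=\beta\max_\alpha H(\alpha,y).
$$
The function $h_\theta/\beta$ is the conjugate of a $1$-strongly convex function. Hence $h_\theta$ is of type S, and its gradient is $\beta v(\alpha)$ for any maximizer $\alpha$.

Associate with $\alpha$ the centers $z_k=\sum_{l\ge k}\alpha_l$. Then $v(\alpha)_i=(z'F_i-zP_i)x_i^\circ$.

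To check the chain property, let $y$ vanish on the sites $i\ge i_k$, and transfer to $\alpha_k$ all the mass of $\alpha$ beyond $k$. The entries of $v(\alpha)$ before $i_k$ are unchanged, those after $i_k$ become zero, and the entry at $i=i_k$ becomes $-zP_ix_i^\circ$. So $\langle v(\alpha),y\rangle$ is unchanged, and $\frac12\|v(\alpha)\|^2$ increases by at most $zz'\xi_iP_iF_i$. Meanwhile, $\sum_l\alpha_lb_l$ decreases by at least $z'\xi_iP_iF_i$. Thus some maximizer is supported on $\{1,\dots,k\}$, and $h_\theta$ is a chain.

Bounding $h_\theta(wx^\circ)$ from below with $\alpha=(0,\dots,0,1)$, we get
$$
\begin{aligned}
h_\theta(wx^\circ)-h_\theta(x^\circ)\ge\frac\beta2\min_z\sum_i\xi_i\Big[&2w_i(F_i-P_i)-(F_i-P_i)^2-2(1-z')P_iF_i\\
&-2(z'F_i-zP_i)+(z'F_i-zP_i)^2\Big],
\end{aligned}
$$
where the minimum is over ordered centers. The bracket equals $\Gamma(w_i,z,z';P_i,F_i)$. We take the right-hand side as $\Phi$. It is concave in $\theta$ and affine in $w$.

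By the minimax theorem, $\sup_\theta\Phi=\frac12\min_z\sum_i\xi_ic_i^+$. Here $c_i^+$ is defined like $c_i$, with $\Gamma^*$ replaced by
$$\Gamma^+=\sup_{P,F\ge0}\Gamma.$$
The following lemma completes the proof. $\square$

**Lemma 4.3** (the sign constraints can be removed). *For every $w\in W$, we have $\min_z\sum_i\xi_ic_i^+=\min_z\sum_i\xi_ic_i$, the minima being taken over ordered centers.*

*Proof.* We first record two facts.

(a) The supremum of $\Gamma$ on the boundary of the quadrant $P,F\ge0$ is $\max\{q(w,z),q(w,z')\}$. Moreover,
$$
\Gamma(w,z,z;P,F)=2(w-z)(F-P)-(1-z^2)(F-P)^2-2(1-z)PF, \tag{4.2}
$$
so $\Gamma^+(w,z,z)=q(w,z)$. It follows by convexity that, on $z'\le z$, the function $\Gamma^+$ is nondecreasing in $z$ and nonincreasing in $z'$.

(b) Call $(w,z,z')$ *bad* if $\Gamma^+<\Gamma^*$. If $z'\le w\le z$, replacing $P,F$ by their absolute values does not decrease $\Gamma$. So a bad triple has $w\notin[z',z]$. It also has $z<1$, since otherwise $\Gamma^+\ge q(w,1)=+\infty$. For $z<1$, a triple is bad exactly when the unique maximizer of $\Gamma$ lies outside the quadrant. Hence badness persists under small perturbations, and it implies $\Gamma^+=\max\{q(w,z),q(w,z')\}$. Finally, taking $P=-F$ in (4.2) shows that $(w,z,z)$ is bad whenever $z<1$ and $w\ne z$.

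We can suppose that the first minimum in the statement is finite. Among its minimizers, which form a compact set, choose one that minimizes
$$\sum_k\operatorname{dist}\big(z_k,[w_{i_k},w_{i_{k-1}}]\big).$$
It suffices to show that none of its call sites is bad.

Suppose that call $k$ is bad with $w_{i_k}>z_k$, and take the smallest such $k$. Then $k\ge2$. Also $z_k<z_{k-1}$, since otherwise call $k-1$ would be bad in the same way. Increase $z_k$ slightly. The cost of call $k$ remains $\beta q(w_{i_k},z_{k+1})$ by (b). The cost of call $k-1$ does not increase, by (a). The other costs in $I_k$ decrease, because $w_i>z_k$ there. The sum of distances decreases, which is a contradiction.

Suppose instead that call $k$ is bad with $w_{i_k}<z_{k+1}$, and take the largest such $k$. In the same way, $z_{k+1}>z_{k+2}$. Decreasing $z_{k+1}$ slightly leaves the cost of call $k$ equal to $\beta q(w_{i_k},z_k)$, increases no other cost, and decreases the sum of distances. This is again a contradiction. $\square$

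### 4.3 End of the proof of Theorem 2.1

Let $V^\star$ be the infimum of $V$. All costs vanish at site $0$. Apply the minimax theorem on the set of plans of finite value. It gives $\xi_1^\star,\dots,\xi_{n+1}^\star\ge0$, with sum $R^2$, such that
$$
\frac12\sum_m\Big(\sum_i\xi_i^\star c_{m,i}+\nu_mG_m^2\Big)\ge V^\star
$$
for each of these plans. Let $\eta\in(0,1)$ and $\xi_i=(1-\eta)\xi_i^\star+\eta R^2/(n+1)$. With these positive numbers in place of $\xi_i^\star$, the left-hand side is at least $(1-\eta)V^\star$ for every plan.

By Lemma 4.2 and the minimax theorem,
$$
\sup_{\theta_1,\dots,\theta_M}\ \min_{w\in W}\sum_m\Phi_m(\theta_m,w)=\min_{w\in W}\sum_m\sup_{\theta_m}\Phi_m(\theta_m,w)\ge(1-\eta)V^\star.
$$
By Lemma 4.1, every algorithm has worst-case error at least $(1-\eta)V^\star$. Letting $\eta\to0$ proves the theorem. $\square$

## 5 The Cyclic Chambolle–Pock Algorithm

In this section, all the terms are of type L:
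$$
\operatorname*{minimize}_{x\in\mathcal X}\ f(x)+\sum_{m=1}^Mg_m(L_mx). \tag{5.1}
$$
We call them cyclically, one per round. Placing each call midway between two consecutive centers leads to a short recursion, which we state and analyze directly.

Let $n\ge\frac32M-1$, and set
$$
T=n+1-\frac M2,\qquad \kappa=\frac{M(M^2+2)}{12}.
$$
For an integer $j$, let $\zeta_j$ be its projection onto $[0,T]$. Put $t_j=(\zeta_{j-M}+\zeta_j)/2$ for $0\le j\le n$, and $t_{n+1}=T$. The corresponding weights are $1-t_j/T$, and the centers are $1-\zeta_j/T$.

Let $k(l,j)$ be the largest integer $k\le j$ with $k\equiv l\pmod M$. Define
$$
a_j=t_{j+1}-t_j>0,\qquad b_{l,j}=\zeta_{k(l,j)}-t_j,\qquad \gamma_j=\frac{a_j}{\kappa-\sum_lb_{l,j}(b_{l,j}-a_j)}.
$$
Let $\tau>0$ and $\sigma_m=1/(\tau\ell_m^2)$. Start from $y_{-1}=0$, $r_l=0\in\mathcal X$ and $v_l=0\in\mathcal U_l$.

**Cyclic Chambolle–Pock iteration for (5.1):** for $j=0,\dots,n$,
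$$
\left\lfloor
\begin{array}{l}
\text{if }j\ge1,\text{ with }m\equiv j\ (\mathrm{mod}\ M)\text{ and }b=b_{m,j}:\\
\quad u^{(j)}=\mathrm{prox}_{b\sigma_mg_m^*}\big(v_m+\sigma_mL_m(b\,y_{j-1}+r_m)\big)\\
\quad v_m\leftarrow2u^{(j)}-v_m,\qquad r_m\leftarrow-r_m\\
y_j=\mathrm{prox}_{\gamma_j\tau f}\big(y_{j-1}-\gamma_j\sum_l(r_l+\tau L_l^*v_l)\big)\\
r_l\leftarrow r_l+b_{l,j}(y_j-y_{j-1})\quad\text{for every }l.
\end{array}\right. \tag{5.2}
$$
The vectors $L_l^*v_l$ are stored, so each round makes one call. Except during the first and last sweeps, $b=M/2$ and $\gamma_j=2/M$. The product of the primal and dual stepsizes is then $1/\ell_m^2$, whatever the number of terms.

**Theorem 5.1** (cyclic Chambolle–Pock algorithm (5.2)). *Let $\tau=R\big(\kappa/\sum_m\ell_m^2G_m^2\big)^{1/2}$. Then $\bar x=\frac1T\sum_ja_jy_j$ satisfies*
$$
\Psi(\bar x)-\min\Psi\le\frac{R}{n+1-M/2}\Big(\frac{M(M^2+2)}{12}\sum_m\ell_m^2G_m^2\Big)^{1/2}.
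$$

*Proof.* We first show that
$$
\sum_l\big(\zeta_{k(l,j)}-t\big)^2\le\kappa\qquad\text{for }t\in[t_j,t_{j+1}]. \tag{5.3}
$$
Let $k=k(l,j)$. We have $t\ge(\zeta_{k-M}+\zeta_k)/2$. If also $t\le(\zeta_k+\zeta_{k+M})/2$, then $\zeta_k$ is nearest to $t$ among the $\zeta_i$ with $i\equiv l$. Since projecting onto $[0,T]$ does not increase the distance to $t$, we get $|\zeta_k-t|\le\operatorname{dist}(t,l+M\mathbb Z)$. Otherwise $k+M>n$, $\zeta_k=k$, and $0\le t-k\le M/2$, so the same inequality holds.

The sum in (5.3) is therefore at most the sum of the squared distances from $t$ to $M$ consecutive integers whose mean is within $1/2$ of $t$. This is at most $M(M^2-1)/12+M/4=\kappa$. In particular, the denominator of $\gamma_j$ is at least $Ma_j^2/2>0$.

Fix a minimizer $x$ with $\|x\|\le R$, and vectors $u_l\in\partial g_l(L_l\bar x)$. We follow the current primal point $y$ and offsets $b_l$, which are initially $0$. The dual step of round $j$ changes $b_m$ from $-b_{m,j}$ to $b_{m,j}$. The primal step changes each $b_l$ from $b_{l,j}$ to $b_{l,j}-a_j$. Put $p_l=r_l-b_l(y-x)$ and
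$$
\mathcal E=\frac{\kappa-\sum_lb_l^2}{2\tau}\|y-x\|^2+\sum_l\mathcal E_l,\qquad
\mathcal E_l=\frac{\|p_l\|^2}{2\tau}+\frac{\|v_l-u_l\|^2}{2\sigma_l}+\langle L_lp_l,v_l-u_l\rangle.
$$
The first term of $\mathcal E$ is nonnegative by (5.3), and $\mathcal E_l\ge0$ because $\tau\sigma_l\|L_l\|^2\le1$.

The dual step replaces $p_m$ by $-p_m$. In terms of the old values of $v_m$ and $p_m$, it changes $\mathcal E$ by
$$
2\big\langle u^{(j)}-u_m,\ (u^{(j)}-v_m)/\sigma_m-L_mp_m\big\rangle=-2b\,\langle u^{(j)}-u_m,\ s'-L_mx\rangle, \tag{5.4}
$$
where $s'\in\partial g_m^*(u^{(j)})$.

The primal step replaces $p_l$ by $p_l+a_j(y_j-x)$. Let $d=y_j-y_{j-1}$ and $\kappa'=\kappa-\sum_lb_{l,j}^2\ge0$. In terms of the values of $r_l$ before their update, this step changes $\mathcal E$ by
$$
\begin{aligned}
&\frac1\tau\Big\langle y_j-x,\ \kappa'd+a_j\sum_l\big(r_l+b_{l,j}d+\tau L_l^*(v_l-u_l)\big)\Big\rangle-\frac{\kappa'}{2\tau}\|d\|^2\\
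&\qquad\le-a_j\Big\langle y_j-x,\ s+\sum_lL_l^*u_l\Big\rangle,
\end{aligned}\tag{5.5}
$$
where $s\in\partial f(y_j)$.

For term $l$, the weights $2b$ in (5.4) add up to $\zeta_{k(l,n)}=T-b'_l$, where $-b'_l\le0$ is its final offset. If $b'_l>0$, consider one more dual step with $b=b'_l$, for the analysis only. By (5.4), the corresponding inner product, multiplied by $b'_l$, is at most half the final value of $\mathcal E_l$. Including it brings the total weight of each term to $T$.

Now sum (5.4) and (5.5), and use the convexity of $f$ and of the $g_l^*$. With $\bar u_l$ the weighted mean of the dual points of term $l$, we obtain
$$
\begin{aligned}
&f(\bar x)-f(x)+\sum_l\Big(\langle L_l\bar x,u_l\rangle-g_l^*(u_l)-\langle L_lx,\bar u_l\rangle+g_l^*(\bar u_l)\Big)\\
&\qquad\le\frac1{2T}\Big(\frac{\kappa R^2}\tau+\tau\sum_l\ell_l^2G_l^2\Big).
\end{aligned}
$$
The left-hand side is at least $\Psi(\bar x)-\Psi(x)$. Substituting the value of $\tau$ gives the result. $\square$

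### 5.1 The cases of one and two terms

For $M=1$, put $\tilde x=y+2r$. Then (5.2) becomes
$$
\left\lfloor\begin{array}{l}
u^{(j)}=\mathrm{prox}_{\sigma g^*/2}\big(v+\frac\sigma2L\tilde x\big),\qquad v\leftarrow2u^{(j)}-v\\
y_j=\mathrm{prox}_{2\tau f}(\tilde x-2\tau L^*v),\qquad \tilde x\leftarrow2y_j-\tilde x.
\end{array}\right. \tag{5.6}
$$
This is form II of the Chambolle–Pock algorithm in [4, section 5], with relaxation parameter $2$. It starts from $\tilde x=y_0=\mathrm{prox}_{2\tau f}(0)$ and outputs $(y_0+2y_1+\dots+2y_n)/(2n+1)$. The bound of Theorem 5.1 is $\ell GR/(2n+1)$.

For $M=2$ and $f=0$, let $\tilde x=y+r_m$, where $m$ is the next term to be called. From the second round on, (5.2) becomes
$$
v_m\leftarrow2\,\mathrm{prox}_{\sigma_mg_m^*}(v_m+\sigma_mL_m\tilde x)-v_m,\qquad \tilde x\leftarrow\tilde x-\tau(L_1^*v_1+L_2^*v_2).
$$
This is the Generalized Chambolle–Pock algorithm of [4, section 6], with relaxation parameter $2$, written in terms of the points to which its two linear operators are applied.

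The value $2$ is the limit of the relaxation range in [4], and the iterates themselves need not converge there. Our guarantees concern their weighted mean.

### 5.2 Optimality among adaptive orders

We now allow an algorithm to choose which term to call next, using everything it has seen.

**Theorem 5.2** (optimality of algorithm (5.2)). *Suppose that $\ell_mG_m=\ell G$ for every $m$, and let $n\ge\frac32M-1$. Let $E_n$ be the minimax error for (5.1) among deterministic algorithms that make $n$ calls in total, in an adaptive order. Then*
$$
\frac{\Omega_M\,\ell GR}{n+M}\le E_n\le\frac{\Omega_M\,\ell GR}{n+1-M/2},\qquad \Omega_M=M\sqrt{\frac{M^2+2}{12}}.
$$

*Proof.* The upper bound is Theorem 5.1. For the lower bound, we use $n+M$ sites, each with $\xi_i=\xi=R^2/(n+M)$.

For term $m$, let $i_1<\dots<i_N$ be the times at which the algorithm calls it, possibly with $N=0$. Add the fictitious times $i_0=m-M$ and $i_{N+1}=n+m$, and define the blocks accordingly. Let $\omega_{ki}$ equal $1/2$ at the two ends of $I_k$ and $1$ inside. We use the chain (4.1) with $\mu_{ki}=\xi\omega_{ki}$ for $i\ge1$. Its operator has norm at most $\ell_m$, since $\sum_k\mu_{ki}\le\xi$.

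The component $L^k$ depends only on $i_{k-1}$ and $i_k$, and it is not needed before the $k$th call. So the resisting oracle of Lemma 4.1 can build it when that call occurs. The last $M$ basis vectors are chosen at the end. A feasible output therefore has nonincreasing weights in $[0,1]$ with $w_i=0$ for $i>n$. Put $w_i=1$ for $i\le0$. The error is at least
$$
\ell G\sqrt\xi\,\sum_m\sqrt{Y_m},\qquad Y_m=\sum_k\min_{z\in\mathbb R}\sum_{i\in I_k}\omega_{ki}(w_i-z)^2. \tag{5.7}
$$

Consider a block of length $D=i_k-i_{k-1}$, and let $\psi_i=(i_{k-1}+i_k)/2-i$. Then
$$\sum_i\omega_{ki}\psi_i=0,\qquad \sum_i\omega_{ki}\psi_i^2=\frac{D(D^2+2)}{12}.$$
Summation by parts gives
$$
\sum_{i\in I_k}\omega_{ki}\psi_i(w_i-z)=\sum_{j=i_{k-1}}^{i_k-1}(w_j-w_{j+1})\,\frac{s_{m,j}s'_{m,j}+\frac14}2, \tag{5.8}
$$
where $s_{m,j}=j+\frac12-i_{k-1}$ and $s'_{m,j}=i_k-j-\frac12$. Seen from time $j+\frac12$, these are the times since the previous call to term $m$ and until its next call.

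Divide (5.8) by $\sqrt{D^2+2}$, sum over the blocks, and apply the Cauchy–Schwarz inequality. Since the lengths of the blocks add up to $n+M$,
$$
\sum_{j=0}^n(w_j-w_{j+1})\,\chi(s_{m,j},s'_{m,j})\le\sqrt{\frac{(n+M)Y_m}{12}},\qquad
\chi(s,s')=\frac{ss'+\frac14}{2\sqrt{(s+s')^2+2}}. \tag{5.9}
$$
For $s,s'\ge\frac12$ and $D=s+s'$,
$$
\partial_s\chi=\frac{(s'^2-\frac14)D+2s'}{2(D^2+2)^{3/2}}>0,\qquad
\partial_s\partial_{s'}\chi=\frac{4ss'(D^2-1)+5D^2+7}{4(D^2+2)^{5/2}}>0.
$$

Fix $j$. Different terms are called at different times, so $s_{1,j},\dots,s_{M,j}$ are distinct elements of $\{\frac12,\frac32,\dots\}$. The same holds for the $s'_{m,j}$. Since $\chi$ is increasing in each variable, we can replace each family by $\frac12,\dots,M-\frac12$, in the same relative order, without increasing $\sum_m\chi$. Since the mixed derivative is positive, pairwise exchanges show that the sum is smallest when the two families are in opposite orders. Hence
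$$
\sum_m\chi(s_{m,j},s'_{m,j})\ge\sum_{r=1}^M\chi\big(r-\tfrac12,M-r+\tfrac12\big)=\frac{M\sqrt{M^2+2}}{12}.
$$
The last equality follows from (5.8) with $D=M$ and $w_i-z=\psi_i$.

Summing (5.9) over $m$, and using $w_0-w_{n+1}=1$, we get $\sum_m\sqrt{Y_m}\ge\Omega_M/\sqrt{n+M}$. With (5.7), this proves the theorem. $\square$

## 6 Parallel Calls and Unequal Budgets

### 6.1 The parallel Chambolle–Pock algorithm

Following the product space technique of [4, section 9], write the sum in (5.1) as a single term, with
$$Lx=\big(\sqrt{G_m/\ell_m}\,L_mx\big)_m,\qquad g(v)=\sum_mg_m\big(\sqrt{\ell_m/G_m}\,v_m\big).$$
Both $\|L\|^2$ and the squared Lipschitz constant of $g$ are at most $\sum_m\ell_mG_m$.

**Theorem 6.1** (parallel Chambolle–Pock algorithm). *Suppose that all the terms of (5.1) are called in each of $N$ rounds. The minimax error is*
$$\frac{R}{2N+1}\sum_m\ell_mG_m.$$
*It is attained by the iteration (5.6) in the product space.*

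*Proof.* The upper bound is Theorem 5.1 for one term. For the lower bound, take any plan, and let $\Delta_{m,i}=\max\{|w_i-z|,|w_i-z'|\}$. The triangle inequality along $z_1,w_1,z_2,\dots,z_{N+1},w_{N+1}$ gives
$$1\le2\sum_{i=1}^N\Delta_{m,i}+\Delta_{m,N+1}.$$
By (2.3) and the arithmetic–geometric mean inequality, $V\ge R\sum_m\ell_mG_m\Delta_{m,i}$ for every $i$. Average these inequalities with the weights $(2,\dots,2,1)/(2N+1)$, and apply Theorem 2.1. $\square$

For one term, the constant $1/(2N+1)$ is the classical one for the residual of a linear equation; see [12]. With equal constants and $n=MN$ calls, the ratio of the parallel minimax error to $E_n$ tends to $\sqrt{3M^2/(M^2+2)}$ as $N\to\infty$. This limit is $\sqrt2$ for two terms and increases to $\sqrt3$ with $M$.

### 6.2 Unequal budgets

Some terms may be much more expensive than others. Gradient sliding [11] allows each term to be called at its own frequency, with bounds that are optimal up to constant factors. Theorem 2.1 shows that the exact individual errors can simply be added.

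**Theorem 6.2** (unequal budgets). *Let $N_1,\dots,N_M\ge1$, and let $e_m$ be the minimax error for $f+\varphi_m$ alone with $N_m$ calls. There is a schedule with $N_m$ calls to each term $m$ whose minimax error for (2.1) is at most $\sum_me_m$.*

*Proof.* Let $\eta>0$. By Theorem 2.1, each term alone has a plan of value at most $e_m+\eta$. Merge all the calls into one sequence, in nonincreasing order of their weights, keeping the order within each term. Keep the centers and the numbers $\nu_m$.

The costs of a term at its own call sites and at the two end sites are unchanged. Any other site lies in one of its blocks $I_k$, with a weight in $[w_{i_k},w_{i_{k-1}}]$. By convexity in $w$, and since $\Gamma^*(w,z,z')\ge\max\{q(w,z),q(w,z')\}$, its cost is at most the larger of the costs at the two ends of that block.

So the merged plan has value at most $\sum_me_m+M\eta$. There are finitely many schedules with these budgets, so we can let $\eta\to0$. $\square$

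For a term of type S, the algorithm OptISTA shows that $e_m\le\beta R^2/(N_m+1)^2$ [9, Theorem 1]. Hence, for $f+g\circ L+h$ with $N_h$ gradients and $N_L$ products with each of $L$ and $L^*$, a suitable schedule has minimax error at most
$$
\frac{\beta R^2}{(N_h+1)^2}+\frac{\ell GR}{2N_L+1}.
$$

## 7 Conclusion

For any schedule, a single convex program gives the minimax error for the template (1.1). Its feasible points give splitting algorithms, and its multipliers give the hardest problems. For composite terms with equal constants, the cyclic order is asymptotically the best one, even among adaptive orders. The resulting algorithm extends two of the iterations studied in [4], taken at the limit of their relaxation range.

These results concern deterministic algorithms, objective values and high dimension. They do not cover randomized orders, which can improve the dependence on the number of terms [17]. We also leave open the exact value of adaptive ordering when the constants are unequal or smooth terms are present.
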